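# A Robust Wisdom of the Market

Claude

*Autonomous unpublished manuscript*

**Abstract**

Short-lived agents choose between two technologies and learn from one another's outcomes. This paper asks whether prices repair the resulting externality. Each technology has a long-lived seller who, on winning a sale, keeps a fixed share of its lead over its rival. Markov equilibrium is efficient for every finite state space, outcome distribution, prior and horizon if and only if the two shares sum to one. With two states, an infinite discounted horizon and arbitrary outcome distributions, every pair of shares has a unique cutoff equilibrium, and the cutoff is given by an explicit series. Under Bertrand competition it lies exactly twice as far from the myopic cutoff, in log-odds, as the planner's does. In that setting, competition can therefore be efficient only where the unpriced crowd already is. The same doubling yields an index equilibrium when the technologies have independent binary qualities.

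Keywords: Observational learning; wisdom of the crowd; dynamic price competition; Hosios condition; Wiener–Hopf factorization.

## 1 Introduction

Agents who adopt technologies one after another produce evidence that they have no reason to value. Fershtman (2026) asks when this externality is harmless at every prior and for any number of agents. With two states and binary outcomes, the answer consists of two thin classes of information structures. His technologies carry no prices, and he leaves the profit motive unmodeled. Yet drugs, fertilizers and online services belong to firms that outlive their customers and can pay them to experiment. Do prices extend the wisdom of the crowd to the remaining information structures?

An example shows what can happen. There are infinitely many agents, the discount factor is $0.9$, and $p$ is the probability of state $A$. The success probabilities are as follows.

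| | state $A$ | state $B$ |
|---|---|---|
| action $\alpha$ | 1 | 0 |
| action $\beta$ | 1/2 | 1/2 |

Without prices, an agent tries $\alpha$ when the odds $p/(1-p)$ exceed $1$. For a planner, the trial gains $1/2$ in every period in state $A$, which is worth $5$, and loses $1/2$ once in state $B$. The planner tries $\alpha$ when the odds exceed $1/10$.

Now let two sellers compete in prices. Once the state is known, the better one earns a stream worth $5$. At the belief where the market is indifferent, seller $\alpha$ will pay up to $4.5p$ for a trial. The trial is also worth $4.5(1-p)$ to seller $\beta$, since it may discredit the rival. Selling today postpones this gain, so $\beta$ will not sell for less than $0.45(1-p)$. The agent is indifferent when $p+4.5p=1/2-0.45(1-p)$, that is, at odds of $1/100$. The market applies the planner's correction twice. If each seller kept only half of its lead, both prices would be halved and the odds would be $1/10$.

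This paper shows that both features of the example are general. Throughout, equilibria are Markov, prices may be negative, and the losing seller offers the price at which it is indifferent about selling.

The first main result is a robust wisdom of the market. If the sellers' shares sum to one, every equilibrium is efficient, for any finite number of states, any outcome distributions and any horizon. No other shares have this property.

The second main result solves the market for all shares when there are two states and the horizon is infinite. Outcome distributions are unrestricted, and both actions may be informative. There is a unique cutoff equilibrium, and its cutoff is an explicit function of the shares. Under Bertrand competition, *the planner's cutoff odds are the geometric mean of the crowd's and the market's*, whatever the payoffs, the outcome distributions and the discount factor. Competition thus reverses the crowd's error and leaves its size unchanged. Under an explicit weighting of priors, the two welfare losses are exactly equal.

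A third result carries the doubling over to two technologies with independent binary qualities, again with an infinite horizon. The planner acts like a myopic agent who multiplies the odds that each technology is good by a certain factor. Bertrand competition has an equilibrium that multiplies them by its square.

Section 2 presents the model and Section 3 the results. Section 4 applies them to recommendation platforms, and Section 5 discusses their limits. Proofs are in the Appendix.

### 1.1 Related literature

The unpriced model is that of Fershtman (2026). In statistics, its symmetric case goes back to Feldman (1962), and Kelley (1974) gives necessary and sufficient conditions for myopic optimality with two states and binary outcomes. Keener (1985) expresses the planner's two-state cutoff through ladder variables and Spitzer series. The planner's recursion and cutoff below come from this literature and are not new.

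The closest economic work concerns pricing with learning. Bergemann and Välimäki (1996) and Felli and Harris (1996) obtain efficiency when two firms compete for one long-lived partner. Bergemann and Välimäki (2000) solve a Brownian model with many buyers and one uncertain product, and find excessive experimentation. The direction of the distortion in the example is their insight. Eeckhout and Weng (2015) study Brownian experimentation in which both options are informative about a common state, with an application to pricing. Kakhbod, Lanzani and Xing (2021) study buyers who differ in the information they generate. To my knowledge, the condition on shares, the solution for arbitrary outcome distributions, the general doubling law and the equality of losses are new.

The bargaining protocol is adapted from Cahuc, Postel-Vinay and Robin (2006). The condition on shares plays the role of the Hosios (1990) condition in search theory, although here it involves no parameter of the environment. Factorizing two random walks that operate on opposite half-lines is a classical technique (Kemperman, 1974). The market requires four walks, and the difficulty is to show that the solution has the signs that equilibrium demands. The proof for independent technologies adapts an idea of Whittle (1980).

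Kremer, Mansour and Perry (2014), Che and Hörner (2018) and Koh and Li (2026) address the same externality by controlling what agents observe. Here all outcomes are public.

## 2 A Model

An unknown state $\omega$ lies in a finite set $\Omega$. Agents arrive one per period, and each must choose an action $\sigma\in\{\alpha,\beta\}$. The other action is denoted by $-\sigma$. In state $\omega$, action $\sigma$ has a finite expected payoff $q^\sigma_\omega$ and produces a public outcome with law $Q^\sigma_\omega$ on a standard Borel space. Outcomes are independent given the state and the actions. At the public belief $p$, write
$$\mu_\sigma(p)=\sum_\omega p(\omega)q^\sigma_\omega,\qquad d=\mu_\alpha-\mu_\beta .$$

The number of agents $N$ is either finite, with discount factor $\delta\in(0,1]$, or infinite, with $\delta\in(0,1)$. A *position* consists of the belief and, if $N$ is finite, the number $n$ of agents remaining. A *policy* assigns an action to every position. All functions of the position are bounded and Borel, and $f^\pm=\max\{\pm f,0\}$.

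Let $T_\sigma f(p)$ be the expectation of $f$ at the posterior that follows action $\sigma$. Let $P_\sigma f$ be the discounted expectation of $f$ at the next position. Thus $P_\sigma=\delta T_\sigma$ if $N=\infty$. Otherwise $P_\sigma f(n,\cdot)=\delta T_\sigma f(n-1,\cdot)$, with $f(0,\cdot)=0$.

The *crowd* follows the sign of $d$. The planner's value and advantage function are
$$V^W=\max_\sigma\{\mu_\sigma+P_\sigma V^W\},\qquad \phi^W=d+(P_\alpha-P_\beta)V^W .$$
A policy *follows* a function $\phi$ if it selects $\alpha$ where $\phi>0$ and $\beta$ where $\phi<0$. It is *efficient* if it follows $\phi^W$.

In the *market*, each action is supplied at zero cost by its own long-lived seller, who discounts at $\delta$. An agent's utility is her payoff minus the price, which may be negative. If $\Pi_\sigma$ is seller $\sigma$'s continuation profit, the seller is indifferent between winning and losing today's sale at the *reservation price*
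$$r_\sigma=(P_{-\sigma}-P_\sigma)\Pi_\sigma .$$
The most it will offer the agent is $\mu_\sigma-r_\sigma$. The *market advantage* of $\alpha$ is the difference between the two offers:
$$\phi^M=(\mu_\alpha-r_\alpha)-(\mu_\beta-r_\beta)=d+(P_\alpha-P_\beta)(\Pi_\alpha+\Pi_\beta).\tag{1}$$

The agent bargains with the seller who can offer more, and her fallback is the rival's best offer. Seller $\sigma$ has bargaining share $\lambda_\sigma\in[0,1]$, so when it wins it charges $r_\sigma+\lambda_\sigma|\phi^M|$.

**Definition 1 (Equilibrium).** An equilibrium consists of functions $\Pi_\alpha,\Pi_\beta$ and a policy that follows the function $\phi^M$ in (1), such that
$$\Pi_\alpha=P_\beta\Pi_\alpha+\lambda_\alpha(\phi^M)^+,\qquad \Pi_\beta=P_\alpha\Pi_\beta+\lambda_\beta(\phi^M)^- .\tag{2}$$

Shares $(0,0)$ give zero prices and reproduce the crowd. Shares $(1,0)$ describe a monopolist facing a competitive fringe.

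Shares $(1,1)$ give *Bertrand competition*. The loser posts its reservation price, and the winner posts the highest price that retains the agent. The loser cannot gain by undercutting, and the winner cannot gain by conceding the sale. These are the cautious Markov perfect equilibria of Bergemann and Välimäki (1996), with short-lived buyers.

## 3 Main results

The analysis rests on one equation for $\phi^M$ from which profits have been eliminated. Let $L_\sigma=I-P_\sigma$, and for $s\in[0,1]$ let
$$L_s=sL_\alpha+(1-s)L_\beta .$$
This is the operator associated with choosing $\alpha$ with probability $s$. In particular, $L_1=L_\alpha$ and $L_0=L_\beta$. Throughout, write
$$u=\lambda_\alpha,\qquad v=1-\lambda_\beta .$$

**Lemma 1 (Recursive representations).**

1. *A function $\phi$ is the market advantage of an equilibrium if and only if*
$$L_\alpha L_u\,\phi^+-L_\beta L_v\,\phi^-=L_\alpha L_\beta\, d.\tag{3}$$
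*Profits are then $\Pi_\alpha=\lambda_\alpha L_\beta^{-1}\phi^+$ and $\Pi_\beta=\lambda_\beta L_\alpha^{-1}\phi^-$, and any policy that follows $\phi$ completes the equilibrium.*

2. *The planner's advantage $\phi^W$ is the unique solution of*
$$L_\alpha\phi^+-L_\beta\phi^-=L_\alpha d.\tag{4}$$

Equation (4) is the recursion in Fershtman's Lemma 2. Under Bertrand competition, the left side of (3) is $L_\alpha^2\phi^+-L_\beta^2\phi^-$. The market solves the planner's equation with the operators squared.

### 3.1 Sufficiency

**Theorem 1 (Sufficiency).** *Suppose $\lambda_\alpha+\lambda_\beta=1$. For any finite state space, outcome distributions and horizon, an equilibrium exists, and every equilibrium has $\phi^M=\phi^W$ and is efficient. When seller $\sigma$ sells, its price is $\lambda_\sigma(\mu_\sigma-\mu_{-\sigma})$.*

Today's sale maximizes the joint value of the current agent and the two sellers, so only future agents are unrepresented. When the shares sum to one, each agent's net payoff is $\lambda_\beta\mu_\alpha+\lambda_\alpha\mu_\beta$, whichever seller wins. This is linear in the belief. Information then neither helps nor harms future agents, and the externality disappears. The corner $(1,0)$ is the familiar efficiency of a seller who extracts all the surplus it creates.

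### 3.2 Necessity and the size of the distortion

Call the following the *two-state model*: $\Omega=\{A,B\}$, $N=\infty$, and
$$d_A:=q^\alpha_A-q^\beta_A>0>d_B:=q^\alpha_B-q^\beta_B .$$
Outcome distributions are arbitrary. In particular, outcomes may reveal the state or be uninformative. Let $p$ be the probability of $A$, and let $x=\log(p/(1-p))$. The crowd's cutoff is $x^E=\log(|d_B|/d_A)$.

Consider $n$ trials, each of which independently uses $\alpha$ with probability $s$ and $\beta$ otherwise. Let $\tau_n(s)$ be the total variation distance between the laws of the record of actions and outcomes in the two states. Define
$$J(s)=\sum_{n\ge1}\frac{\delta^n}{n}\,\tau_n(s),\qquad \Delta=J(1)-J(0).$$
The number $\Delta$ measures how much faster $\alpha$ separates the states than $\beta$ does.

An equilibrium is a *cutoff equilibrium* if, for some $c\in\mathbb R$, $\phi^M\ge0$ for $x>c$ and $\phi^M\le0$ for $x<c$.

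**Theorem 2 (The market's cutoff).** *In the two-state model, every pair of shares has exactly one cutoff equilibrium, up to the action taken at the cutoff. Its profits are continuous, and $\phi^M$ is strictly negative below the cutoff and strictly positive above it. The planner's cutoff is $x^W=x^E-\Delta$, and the market's is*
$$x^M=x^W-\big[J(\lambda_\alpha)-J(1-\lambda_\beta)\big].\tag{5}$$
*An efficient equilibrium, of any form, exists if and only if $J(\lambda_\alpha)=J(1-\lambda_\beta)$.*

The proof uses the fact that, given the state, log-odds follow a random walk under each fixed mixture of actions. Each operator in (3) therefore splits into a factor that looks only at higher beliefs and one that looks only at lower beliefs. Regrouping the factors separates the equation above the cutoff from the equation below it.

This produces a candidate, but the operators involved are not positive. One must still show that the designated winner wants to win at every belief. Lemma 2 in the Appendix does so by writing the candidate in terms of a convolution of two positive functions.

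**Corollary 1 (Characterization).** *An efficient equilibrium exists in every environment of Section 2 if and only if $\lambda_\alpha+\lambda_\beta=1$. For any other shares, the information structure in the introduction has no efficient equilibrium, for any $2\le N\le\infty$ and any admissible $\delta$.*

**Corollary 2 (Doubling).** *In the two-state model, the Bertrand cutoff satisfies*
$$x^M-x^E=2\,(x^W-x^E).$$
*Bertrand competition has an efficient equilibrium if and only if the crowd is efficient.*

Formula (5) also signs the distortion, and it identifies the place of Fershtman's two classes in the market.

**Proposition 1 (Direction and robustness).** *Consider the two-state model.*

1. *Suppose $\alpha$ is Blackwell more informative than $\beta$ and $\Delta>0$. Then $x^M<x^W$ if $\lambda_\alpha+\lambda_\beta>1$, and $x^M>x^W$ if $\lambda_\alpha+\lambda_\beta<1$.*

2. *Suppose outcomes are binary, with success probabilities $q^\sigma_\omega$, and $\lambda_\alpha=\lambda_\beta\ne1/2$. An efficient equilibrium exists for every $\delta\in(0,1)$ if and only if the structure is symmetric ($q^\alpha_A=q^\beta_B$ and $q^\alpha_B=q^\beta_A$) or has competing actions ($q^\alpha_\omega+q^\beta_\omega=1$ in both states).*

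Thus, with binary outcomes, a common share other than one half adds no information structure to the two classes. A share of one half adds all of them.

**Welfare**

The crowd and the Bertrand market miss the efficient cutoff by the same distance. Their welfare losses can also be compared exactly. Let $\rho_c(p)$ be the *regret* of cutoff $c$ at prior $p$: discounted welfare when the state is known, minus discounted welfare under the cutoff policy. Prices are transfers and do not enter welfare. Define
$$R(c)=\int_0^1\frac{\rho_c(p)}{[p(1-p)]^{3/2}}\,dp .$$
The weight has infinite total mass, but it does not depend on the environment.

**Proposition 2 (Equal losses).** *In the two-state model, $0<R(x^W)<\infty$, and for every $c\in\mathbb R$,*
$$R(c)=R(x^W)\cosh\frac{c-x^W}{2}.$$
*Hence the crowd and the Bertrand cutoff equilibrium both have weighted regret $R(x^W)\cosh(\Delta/2)$. If $\Delta\neq0$, each yields strictly higher welfare than the other on a set of priors of positive measure.*

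**Uniqueness**

Call an action *balanced* if the law of its log-likelihood ratio in state $A$ is the reflection of its law in state $B$. Examples include Gaussian outcomes with a state-independent variance, binary outcomes with $q^\sigma_A+q^\sigma_B=1$, and both actions in the introduction. Two balanced actions may differ arbitrarily in precision.

**Proposition 3 (Uniqueness).** *In the two-state model, if both actions are balanced, every equilibrium with continuous profits is the cutoff equilibrium.*

### 3.3 Independent technologies

Now let each technology have its own quality, high or low, with expected payoffs $q^\sigma_H>q^\sigma_L$. The qualities are independent, and the outcome of $\sigma$ depends only on the quality of $\sigma$. Positions are pairs $(p_\alpha,p_\beta)$ of probabilities of high quality, and $N=\infty$.

Let $J_\sigma=\sum_{n\ge1}\delta^n\tau^\sigma_n/n$, where $\tau^\sigma_n$ is the total variation distance between the laws of $n$ outcomes of $\sigma$ under high and low quality. Define
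$$I^{(k)}_\sigma(p_\sigma)=\frac{e^{kJ_\sigma}p_\sigma\,q^\sigma_H+(1-p_\sigma)\,q^\sigma_L}{e^{kJ_\sigma}p_\sigma+1-p_\sigma}.$$
This is the expected payoff of $\sigma$ after the odds of high quality are multiplied by $e^{kJ_\sigma}$. The crowd chooses the technology with the larger $I^{(0)}$.

**Theorem 3 (Doubling with independent qualities).** *In this environment, for arbitrary outcome distributions, choosing the technology with the larger $I^{(1)}$ is efficient. Choosing the technology with the larger $I^{(2)}$ is an equilibrium policy under Bertrand competition.*

The first statement is the Gittins index rule for this model and is included for comparison. The second shows that the market also has an index, although each seller's profit depends on the beliefs about both products.

## 4 Recommendation platforms

Consider a platform that assigns each user to one of two providers, ranking their offers by the user's expected payoff net of price. A second-score auction, in which the winner need only match the loser's best offer, corresponds to shares $(1,1)$. It may look like a natural way to put a price on experimentation. In the cutoff equilibrium of the two-state model, however, it departs from the myopic rule twice as far as a benevolent planner would.

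Theorem 1 suggests a different payment rule: the chosen provider receives half of the difference between its expected payoff to the user and its rival's. A user who is assigned the myopically worse option is then refunded half of her expected loss.

Under this rule and any policy, each provider's expected profit is half of the welfare gain over always using its rival. Both providers therefore want the efficient policy. A regulator who knows the two current expected payoffs can check the payment without solving a dynamic program.

The rule has a distributional cost. A user's expected net payoff is the same as it would be at the prior, so all gains from learning go to the providers.

## 5 Concluding remarks and extensions

Without prices, robust efficiency is a property of special information structures. With two long-lived sellers, it is a property of how surplus is shared. In the two-state model, Bertrand competition leaves the set of efficient information structures exactly as it was.

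The results have three limits. First, they concern two sellers, with negative prices allowed and no binding outside option.

Second, when the shares do not sum to one, I have not ruled out equilibria without a cutoff, except as in Proposition 3. By Theorem 2, any such equilibrium of the two-state model is inefficient. Theorem 3 asserts existence only.

Third, the infinite horizon matters for Theorem 2, though not for Theorem 1. With two agents remaining, the proof of Corollary 1 shows that
$$\phi^M=d+(\lambda_\alpha+\lambda_\beta)(\phi^W-d)\tag{6}$$
for any finite state space. Take $\delta=1$ and a symmetric binary structure whose success probabilities sum to $\kappa<1/2$ in each state. Near $p=1/2$ one has $\phi^W=\kappa d$ (Fershtman, 2026, Lemma 6). Bertrand competition gives $\phi^M=(2\kappa-1)d$, which has the wrong sign. Close to a deadline, prices can spoil a crowd that was efficient.

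## A Appendix

**Proof of Lemma 1.** The operators $T_\alpha$ and $T_\beta$ commute, because both products give the expectation after one outcome of each action. Both fix affine functions of the belief. Hence the operators $L_s$ commute, preserve functions that are affine in the belief, and agree on such functions. Each is invertible by a Neumann series, since $I-L_s$ is nilpotent if $N<\infty$ and has norm at most $\delta<1$ otherwise.

For part 1, (2) is equivalent to the stated formulas for profits. Substitute them into (1), using $P_\alpha-P_\beta=L_\beta-L_\alpha$ and $\phi=\phi^+-\phi^-$. The result is
$$\big[\lambda_\alpha L_\alpha+(1-\lambda_\alpha)L_\beta\big]L_\beta^{-1}\phi^+-\big[(1-\lambda_\beta)L_\alpha+\lambda_\beta L_\beta\big]L_\alpha^{-1}\phi^-=d .$$
The brackets are $L_u$ and $L_v$. Multiplying by $L_\alpha L_\beta$ gives (3), and every step is reversible.

For part 2, (4) can be written as
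$$L_\alpha(\mu_\beta+\phi^+)=L_\beta(\mu_\alpha+\phi^-).$$
The Bellman equation gives $L_\beta V^W=\mu_\beta+(\phi^W)^+$ and $L_\alpha V^W=\mu_\alpha+(\phi^W)^-$, so $\phi^W$ is a solution. Conversely, given a solution $\phi$, put
$$V=L_\beta^{-1}(\mu_\beta+\phi^+)=L_\alpha^{-1}(\mu_\alpha+\phi^-).$$
Then $V-\mu_\beta-P_\beta V=\phi^+$ and $V-\mu_\alpha-P_\alpha V=\phi^-$. The smaller of these is zero, so $V$ solves the Bellman equation and equals $V^W$. Subtracting gives $\phi=\phi^W$.

The argument applies equally on any set of beliefs that is closed under updating, such as the one in Section 3.3. ■

**Proof of Theorem 1.** Here $u=v$, and the right side of (3) equals $L_uL_\alpha d$. Cancelling $L_u$ turns (3) into (4). By Lemma 1, an equilibrium exists and $\phi^M=\phi^W$ in every equilibrium.

Moreover, $\Pi_\alpha=\lambda_\alpha(V^W-L_\beta^{-1}\mu_\beta)$, and the subtracted term is affine. Hence $r_\alpha=-\lambda_\alpha(\phi^W-d)$. When $\alpha$ sells, its price is $r_\alpha+\lambda_\alpha\phi^W=\lambda_\alpha d$. The calculation for $\beta$ is the same. ■

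**Preliminaries for two states.** Identify beliefs with log-odds $x\in[-\infty,\infty]$, and write $p=p(x)$.

A *pair* $\nu=(\nu_A,\nu_B)$ consists of finite signed measures on $(-\infty,\infty]$ and $[-\infty,\infty)$, respectively, such that $\nu_A(dz)=e^z\nu_B(dz)$ on $\mathbb R$. Pairs form a commutative Banach algebra under componentwise convolution, with the larger of the two total variation norms as norm. The unit is the point mass $\varepsilon_0$ at zero in each component. Restriction to $\mathbb R$ respects convolution. So does the total mass of component $\omega$, denoted by $\langle\nu\rangle_\omega$.

A pair acts on functions by
$$(\nu f)(x)=p(x)\int f(x+z)\,\nu_A(dz)+(1-p(x))\int f(x+z)\,\nu_B(dz),$$
where a term with zero weight is omitted. By dominated convergence, this action preserves continuity on $[-\infty,\infty]$. For finite $x$, the measure $\nu_x=p(x)\nu_A+(1-p(x))\nu_B$ satisfies Bayes' rule:
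$$p(x+z)\,\nu_x(dz)=p(x)\,\nu_A(dz),\qquad (1-p(x+z))\,\nu_x(dz)=(1-p(x))\,\nu_B(dz).\tag{7}$$
It follows that composing two of these operators corresponds to convolving the pairs, and that
$$\nu\big[ap+b(1-p)\big]=a\langle\nu\rangle_A\,p+b\langle\nu\rangle_B\,(1-p).\tag{8}$$
Both facts are immediate at $x=\pm\infty$.

Call a pair *downward* if it is carried by $[-\infty,0]$, and *upward* if it is carried by $[0,\infty]$. Each class is a closed subalgebra, on which the mass of the atom at zero is multiplicative. If $f$ vanishes on a lower interval of $[-\infty,\infty]$, so does its image under a downward pair. The same holds for upper intervals and upward pairs.

The updating operator $T$ of an experiment is the pair formed by the laws of its log-likelihood ratio in the two states. Let $G=\sum_{n\ge1}\delta^nT^n/n$, so that $I-\delta T=\exp(-G)$. Let $G^\uparrow$ and $G^\downarrow$ be the restrictions of $G$ to $(0,\infty]$ and $[-\infty,0]$. Define the *factors* of the experiment by
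$$U=\exp(-G^\uparrow),\qquad D=\exp(-G^\downarrow),\qquad\text{so that}\quad I-\delta T=UD .$$
The pairs $U^{\pm1}$ are upward and $D^{\pm1}$ are downward. The components of $U^{-1}$ and $D^{-1}$ are measures at least as large as $\varepsilon_0$.

A subscript $s$ refers to the experiment $T_s=sT_\alpha+(1-s)T_\beta$. Total variation distance is attained on the event that the log-likelihood ratio is positive. Therefore
$$\langle G_s^\uparrow\rangle_A-\langle G_s^\uparrow\rangle_B=J(s),\qquad \langle G_s^\downarrow\rangle_A-\langle G_s^\downarrow\rangle_B=-J(s).\tag{9}$$

We use the Spitzer–Baxter identity (Feller, 1971, Chapter XVIII). Let $S_n$ be a random walk on $\mathbb R$ with step law $\gamma$, started at zero. Let $H$ be $(-\infty,0]$ or $(-\infty,0)$, and let $\theta$ be the first $n\geq1$ with $S_n\in H$. For $0\le\delta<1$, with the exponential taken under convolution,
$$\exp\Big(-\sum_{n\ge1}\frac{\delta^n}{n}\,\gamma^{*n}|_H\Big)=\varepsilon_0-\eta,\qquad \eta(\cdot)=\mathbb E\big[\delta^\theta;\ \theta<\infty,\ S_\theta\in\cdot\,\big].\tag{10}$$
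All we need is that $\eta$ is a nonnegative measure on $H$ of mass at most $\delta$. This remains true if $\gamma$ has mass less than one, as is seen by absorbing that mass into $\delta$.

**Lemma 2 (Positivity).** *Let $U_{(i)},D_{(i)}$, $i=1,\dots,4$, be the factors of any four experiments. Let $\ell$ be affine in $p$, negative at $p=0$ and positive at $p=1$. Then*
$$D_{(1)}D_{(2)}^{-1}D_{(3)}D_{(4)}^{-1}\,\ell^+\ge(1-\delta)^2\ell^+,\qquad U_{(1)}U_{(2)}^{-1}U_{(3)}U_{(4)}^{-1}\,\ell^-\ge(1-\delta)^2\ell^- .$$

*Proof.* Let $c$ be the zero of $\ell$. After rescaling, $\ell^+(x)=(1-p(x))(e^{x-c}-1)^+$ for finite $x$. Let $g$ be the left side of the first inequality. It vanishes for $x\le c$.

Take the $B$-components of $D_{(1)}D_{(2)}^{-1}$ and $D_{(3)}D_{(4)}^{-1}$, restrict them to $\mathbb R$, and reflect them. This gives signed measures $m$ and $m'$ on $[0,\infty)$. Since $\ell^+(-\infty)=0$, (7) gives, for finite $t=x-c>0$,
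$$\frac{g(x)}{1-p(x)}=\int(e^{t-y}-1)^+\,(m*m')(dy).$$
The function $(e^t-1)^+$ is the convolution of $\mathbf 1_{\{t\ge0\}}$ and $e^t\mathbf 1_{\{t\ge0\}}$. Convolving the first with $m$ and the second with $m'$ yields
$$\frac{g(x)}{1-p(x)}=\int_0^t M(t-w)\,e^w\,\widetilde M(w)\,dw,\tag{11}$$
where
$$M(w)=m([0,w]),\qquad \widetilde M(w)=\int_{[0,w]}e^{-y}\,m'(dy).$$

By (10), $m=(\varepsilon_0-\eta)*\xi$ for measures $\eta,\xi$ on $[0,\infty)$, where $\eta\geq0$ has mass at most $\delta$ and $\xi\ge\varepsilon_0$. Hence, for $w\geq0$,
$$M(w)=\int_{[0,w]}\big(1-\eta([0,w-y])\big)\,\xi(dy)\ge1-\delta .$$
The measure $m'$ has the same form. So does $e^{-y}m'(dy)$, because multiplication by $e^{-y}$ respects convolution, fixes $\varepsilon_0$ and does not increase the mass of a nonnegative measure on $[0,\infty)$. Thus $\widetilde M\ge1-\delta$ as well.

It follows that (11) is at least $(1-\delta)^2(e^t-1)$. This proves the first inequality for finite $x$, and continuity extends it to $x=\infty$. For the second, exchange the names of the states, which reverses the signs of $x$ and $z$, and use (10) with $H=(-\infty,0)$. ■

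**Proof of Theorem 2.** The right side of (3) is $(1-\delta)^2d$. Substitute $L_s=U_sD_s$ and multiply by $(U_1U_uD_0D_v)^{-1}$. Equation (3) becomes the equivalent equation
$$\mathcal D\phi^+-\mathcal U\phi^-=\ell,\tag{12}$$
where
$$\mathcal D=D_1D_uD_0^{-1}D_v^{-1},\qquad \mathcal U=U_0U_vU_1^{-1}U_u^{-1},$$
$$\ell=(1-\delta)^2\exp\big(G_1^\uparrow+G_u^\uparrow+G_0^\downarrow+G_v^\downarrow\big)\,d .$$
By (8) and (9), $\ell$ is a positive multiple of
$$e^{J(1)+J(u)-J(0)-J(v)}\,d_A\,p+d_B\,(1-p).$$
It is therefore negative below, and positive above, the point
$$c=x^E-\Delta-[J(u)-J(v)].$$

*Existence.* Put $g=\mathcal D^{-1}\ell^+$ and $h=\mathcal U^{-1}\ell^-$. Since $\mathcal D^{-1}$ is downward, $g$ vanishes for $x\le c$. Since $\mathcal U^{-1}$ is upward, $h$ vanishes for $x\ge c$. By Lemma 2, $g>0$ for $x>c$ and $h>0$ for $x<c$.

The function $\phi=g-h$ therefore has $\phi^+=g$ and $\phi^-=h$, and it solves (12). Lemma 1 gives an equilibrium with cutoff $c$. Its profits are continuous because pairs preserve continuity.

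*Uniqueness.* Let $\phi$ be the advantage function of an equilibrium with cutoff $c'$. Let $K=[c',\infty]$ if $\phi(c')\ge0$, and $K=(c',\infty]$ otherwise. Then $\phi^+$ vanishes off $K$, and hence so does $\mathcal D\phi^+$. Likewise $\phi^-$ and $\mathcal U\phi^-$ vanish on $K$. Equation (12) forces
$$\phi^+=\mathcal D^{-1}(\ell\mathbf 1_K),\qquad \phi^-=\mathcal U^{-1}(-\ell\mathbf 1_{K^c}).$$

At finite $x>c'$, the first expression involves only increments $z\in[c'-x,0]$. As $x\downarrow c'$, it tends to $a\,\ell(c')$, where $a$ is the atom of $\mathcal D^{-1}$ at zero. Because $\mathcal D^{-1}$ is the exponential of a downward pair, $a>0$. Since $\phi^+\ge0$, we obtain $\ell(c')\ge0$.

Letting $x\uparrow c'$ in the second expression gives $\ell(c')\le0$ in the same way. Hence $c'=c$, $\phi^+=g$ and $\phi^-=h$.

*The planner and efficiency.* Take shares with $u=v$. By Theorem 1, the function just constructed is then $\phi^W$. So $\phi^W$ changes sign strictly at $x^W=x^E-\Delta$, and (5) follows.

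For arbitrary shares, an efficient equilibrium selects $\alpha$ above $x^W$ and $\beta$ below it. It is thus a cutoff equilibrium with cutoff $x^W$. Such an equilibrium exists exactly when $c=x^W$, that is, when $J(u)=J(v)$. ■

**Proof of Corollaries 1 and 2.** Corollary 2 is Theorem 2 with $u=1$ and $v=0$. Sufficiency in Corollary 1 is Theorem 1. For necessity, let $\Lambda=\lambda_\alpha+\lambda_\beta\ne1$ and take the information structure in the introduction.

If $N=\infty$, then $\tau_n(s)=1-(1-s)^n$. So $J$ is strictly increasing, $J(u)\ne J(v)$, and Theorem 2 applies.

If $N<\infty$, profits with one agent remaining are $\lambda_\alpha d^+$ and $\lambda_\beta d^-$. Since $d^-=d^+-d$ and $d$ is affine, with two agents remaining we have
$$\phi^M=d+\Lambda\delta(T_\alpha-T_\beta)d^+,\qquad \phi^W=d+\delta(T_\alpha-T_\beta)d^+ .$$
This holds in every environment and proves (6). In the example, for $p\le1/2$, it gives $\phi^M=p-1/2+\Lambda\delta p/2$. The two advantage functions have opposite signs strictly between $1/(2+\delta)$ and $1/(2+\Lambda\delta)$. ■

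**Proof of Proposition 1.** Let $t_{n,j}$ be the total variation distance for $j$ trials of $\alpha$ and $n-j$ trials of $\beta$. Since actions are recorded,
$$\tau_n(s)=\sum_{j=0}^n\binom nj s^j(1-s)^{n-j}\,t_{n,j}.\tag{13}$$

For part 1, Blackwell dominance makes $t_{n,j}$ nondecreasing in $j$. Since $\Delta>0$, it is nonconstant for some $n$. Hence $J$ is strictly increasing, and (5) gives the claim.

For part 2, we have $v=1-u$ and $u\ne1/2$. Comparing power series in $\delta$, efficiency for all $\delta$ is equivalent to $\tau_n(u)=\tau_n(1-u)$ for all $n$. With competing actions, $T_\alpha=T_\beta$, so this holds. In a symmetric structure, exchanging the states exchanges the actions, so it holds again.

Conversely, (13) gives, for $n=1,2$,
$$\tau_n(u)-\tau_n(1-u)=(2u-1)\big(\tau_n(1)-\tau_n(0)\big).$$
So the two actions must have equal distances after one trial and after two. For action $\sigma$ these distances are
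$$|q^\sigma_A-q^\sigma_B|\qquad\text{and}\qquad |q^\sigma_A-q^\sigma_B|\,\big(1+|\Sigma_\sigma-1|\big),\qquad \Sigma_\sigma=q^\sigma_A+q^\sigma_B .$$
Because $d_A\ne d_B$, the first equality forces $q^\alpha_A-q^\alpha_B=q^\beta_B-q^\beta_A\neq0$. Thus $q^\alpha_\omega+q^\beta_\omega$ has the same value $\kappa$ in both states, and $\Sigma_\alpha+\Sigma_\beta=2\kappa$.

The second equality gives $|\Sigma_\alpha-1|=|\Sigma_\beta-1|$. Either $\Sigma_\alpha=\Sigma_\beta=\kappa$, which is symmetry, or $\kappa=1$, which is competing actions. ■

**Proof of Proposition 2.** Fix either action as the choice at the cutoff. Let $n_\omega(y)$ be the expected discounted number of inferior choices in state $\omega$ when the log-odds start at $c+y$. It does not depend on $c$, and
$$\rho_c(p)=p\,d_A\,n_A(x-c)+(1-p)\,|d_B|\,n_B(x-c).$$
Since $dp=p(1-p)\,dx$, we obtain
$$R(c)=C_Ae^{c/2}+C_Be^{-c/2},$$
$$C_A=d_A\int e^{y/2}n_A(y)\,dy,\qquad C_B=|d_B|\int e^{-y/2}n_B(y)\,dy .$$

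In state $A$, the odds of $B$ form a nonnegative supermartingale. Markov's inequality gives $n_A(y)\le\min\{1,e^{-y}\}/(1-\delta)$. Also $n_A(y)\ge1$ for $y<0$. Hence $0<C_A<\infty$, and likewise $0<C_B<\infty$.

It follows that $R(c)=R(c^*)\cosh((c-c^*)/2)$, where $c^*$ is the unique minimizer of $R$. The cutoff $x^W$ minimizes regret at every prior, so $c^*=x^W$. The crowd and the Bertrand market have $c-x^W=\Delta$ and $c-x^W=-\Delta$, respectively.

Given the equality of the two integrals, the last claim follows if the welfare functions $V_1,V_2$ of two cutoffs $c_1<c_2$ cannot agree almost everywhere. Suppose they do. The function $f=L_0V_2-\mu_\beta$ vanishes below $c_2$, and $g=L_1V_1-\mu_\alpha$ vanishes above $c_1$. Moreover,
$$L_1f-L_0g=L_1L_0(V_2-V_1)+(1-\delta)d .$$
Multiply by $(U_1D_0)^{-1}$. The left side becomes $D_1D_0^{-1}f-U_0U_1^{-1}g$, which vanishes on $(c_1,c_2)$.

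On the right, $V_2-V_1$ vanishes almost everywhere and at $\pm\infty$. By Fubini's theorem, its image under any pair vanishes almost everywhere. The remaining term is a nonzero affine function of $p$ by (8), and so has at most one zero. This is a contradiction. ■

**Proof of Proposition 3.** Let $\phi$ and $\tilde\phi$ be the advantage functions of two equilibria with continuous profits. By (1), both are continuous and equal $d$ at $p=0$ and $p=1$. Put $f=\phi^+-\tilde\phi^+$ and $g=\phi^--\tilde\phi^-$. Then $fg\le0$ pointwise, and (3) gives
$$L_1L_uf=L_0L_vg .\tag{14}$$

By continuity, $f$ vanishes near $p=0$ and $g$ vanishes near $p=1$. So $|f|\le Cp$ and $|g|\le C(1-p)$ for some $C$. By (14), each of $f,g$ is the image of the other under a pair. Applying (8) to the total variation measures of those pairs shows that $|f|$ and $|g|$ are both bounded by a multiple of $\min\{p,1-p\}$. Therefore
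$$\bar f=\frac{f}{\sqrt{p(1-p)}},\qquad \bar g=\frac{g}{\sqrt{p(1-p)}}$$
belong to $L^2(\mathbb R,dx)$.

On functions that vanish at $\pm\infty$, and in this normalization, (7) shows that $T_s$ acts by convolution with the measure $e^{z/2}(T_s)_B(dz)$ on $\mathbb R$. Its mass is at most one by the Cauchy–Schwarz inequality, and it is symmetric because the actions are balanced. Each $L_s$ is thus a Fourier multiplier with values in $[1-\delta,1+\delta]$. By (14) and Plancherel's theorem,
$$0\ge\int\bar f\,\bar g\,dx\ge\Big(\frac{1-\delta}{1+\delta}\Big)^2\int\bar g^{\,2}\,dx .$$
Hence $g=0$ by continuity, and $f=0$ by (14). So $\phi=\tilde\phi$, and Theorem 2 identifies the equilibrium. ■

**Proof of Theorem 3.** Fix $k\in\{1,2\}$. We first consider one technology and omit its subscript. Apply the two-state preliminaries with high quality as $A$ and low quality as $B$, and write $L=UD$ for its operator. For $b\in\mathbb R$, define
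$$w=(1-\delta)^kU^{-k}\mathbf 1,\qquad \ell_b=(1-\delta)^kU^{-k}(\mu-b).$$
By (8) and (9), $w>0$ and $\ell_b=w\cdot(I^{(k)}-b)$.

Define a measure $\zeta_p$ on the real line by
$$\int f\,d\zeta_p=D^{-k}\big[w\cdot f(I^{(k)})\big](p).$$
It is nonnegative because $D^{-k}$ is. Its mass is $(1-\delta)^kL^{-k}\mathbf 1=1$. Since $D^{-k}$ is downward and $I^{(k)}$ is increasing, it is carried by $[q_L,I^{(k)}(p)]$. Let
$$y(p,b)=\int\max\{t,b\}\,\zeta_p(dt)=b+D^{-k}\ell_b^+(p).$$
Using $\ell_b^+=\ell_b+\ell_b^-$, we get
$$L^ky(\cdot,b)=(1-\delta)^k\mu+U^k\ell_b^- .\tag{15}$$

The last term vanishes wherever $I^{(k)}\ge b$, because $U^k$ is upward. It is also nonnegative everywhere. For $q_L<b<q_H$ this follows from Lemma 2, with the unused experiments taken to be uninformative, so that their upward factors are the identity. For $b\le q_L$ the term is zero. For $b\ge q_H$ it equals $(1-\delta)^k(b-\mu)$.

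Now restore the subscripts and define
$$Y(p_\alpha,p_\beta)=\iint\max\{t,t'\}\,\zeta^\alpha_{p_\alpha}(dt)\,\zeta^\beta_{p_\beta}(dt'),$$
$$g=(1-\delta)^{-k}L_\beta^kY-\mu_\beta,\qquad h=(1-\delta)^{-k}L_\alpha^kY-\mu_\alpha .$$
We have $Y=\int y_\alpha(p_\alpha,t')\,\zeta^\beta_{p_\beta}(dt')$, and $L_\alpha$ acts only on $p_\alpha$. Integrating (15) shows that $h\ge0$. It also shows that $h=0$ wherever $I^{(k)}_\alpha\ge I^{(k)}_\beta$, since $\zeta^\beta_{p_\beta}$ is carried by values at most $I^{(k)}_\beta$. Symmetrically, $g\ge0$, and $g=0$ wherever $I^{(k)}_\beta\ge I^{(k)}_\alpha$.

Hence $\phi=g-h$ has $\phi^+=g$ and $\phi^-=h$, and choosing the larger $I^{(k)}$ follows $\phi$. Since $L_\alpha$ and $L_\beta$ commute,
$$L_\alpha^k\phi^+-L_\beta^k\phi^-=(1-\delta)^kd .$$
For $k=1$ this is (4). For $k=2$ it is (3) with shares $(1,1)$. Lemma 1 gives both claims. ■

## References

Bergemann, Dirk, and Juuso Välimäki. 1996. "Learning and strategic pricing." *Econometrica*, 64(5): 1125–1149.

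Bergemann, Dirk, and Juuso Välimäki. 2000. "Experimentation in markets." *Review of Economic Studies*, 67(2): 213–234.

Cahuc, Pierre, Fabien Postel-Vinay, and Jean-Marc Robin. 2006. "Wage bargaining with on-the-job search: Theory and evidence." *Econometrica*, 74(2): 323–364.

Che, Yeon-Koo, and Johannes Hörner. 2018. "Recommender systems as mechanisms for social learning." *Quarterly Journal of Economics*, 133(2): 871–925.

Eeckhout, Jan, and Xi Weng. 2015. "Common value experimentation." *Journal of Economic Theory*, 160: 317–339.

Feldman, Dorian. 1962. "Contributions to the 'two-armed bandit' problem." *Annals of Mathematical Statistics*, 33(3): 847–856.

Feller, William. 1971. *An Introduction to Probability Theory and Its Applications*, Vol. II, 2nd ed. Wiley.

Fershtman, Daniel. 2026. "A robust wisdom of the crowd." Pinhas Sapir Center for Development, Discussion Paper 7-2026.

Felli, Leonardo, and Christopher Harris. 1996. "Learning, wage dynamics, and firm-specific human capital." *Journal of Political Economy*, 104(4): 838–868.

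Hosios, Arthur J. 1990. "On the efficiency of matching and related models of search and unemployment." *Review of Economic Studies*, 57(2): 279–298.

Kakhbod, Ali, Giacomo Lanzani, and Hao Xing. 2021. "Heterogeneous learning in product markets." Working paper, SSRN 3961223.

Keener, Robert. 1985. "Further contributions to the 'two-armed bandit' problem." *Annals of Statistics*, 13(1): 418–422.

Kelley, Thomas A. 1974. "A note on the Bernoulli two-armed bandit problem." *Annals of Statistics*, 2(5): 1056–1062.

Kemperman, J. H. B. 1974. "The oscillating random walk." *Stochastic Processes and their Applications*, 2(1): 1–29.

Koh, Andrew, and Ricky Li. 2026. "Balanced social learning." arXiv:2610.25814.

Kremer, Ilan, Yishay Mansour, and Motty Perry. 2014. "Implementing the 'wisdom of the crowd'." *Journal of Political Economy*, 122(5): 988–1012.

Whittle, Peter. 1980. "Multi-armed bandits and the Gittins index." *Journal of the Royal Statistical Society, Series B*, 42(2): 143–149.
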